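# Stable Sum Pooling over Narrow Laplacian Windows Is Almost Linear on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

OGE-Aug (Zhou et al.) applies a point cloud network to each window of width $\delta$ in the Laplacian spectrum and sums the results. We determine how much nonlinearity such a sum can keep if it is stable. Suppose that a channel of the sum is $J$-Lipschitz on signed Laplacians and that the number of nodes is $n\ge(\Lambda/\delta)^6$, where $\Lambda\ge2\delta$. We prove that on all Laplacians of norm at most $\Lambda$, this channel is within mean absolute error $\mathcal O(J\delta\log(\Lambda/\delta))$ of one linear spectral filter $\operatorname{diag}g(L)+\frac1n\operatorname{tr}h(L)\mathbf 1$. The constant depends neither on $n$ nor on the point cloud network. For small $\delta/\Lambda$ the rate is optimal, logarithm included: an explicit OGE-Aug channel attains it on unions of cycles and isolated nodes. We also prove an exact version for $n\ge4$: a sum of continuous equivariant features of individual eigenspaces is continuous on weighted graphs only if it is a linear spectral filter.

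## 1 Introduction

A network that processes Laplacian eigenspaces one at a time can be discontinuous, because a small perturbation can split an eigenspace [7, 14]. Zhou et al. [16] propose a remedy. Their **Vanilla OGE-Aug** encodes each eigenspace with an orthogonally invariant point cloud network. Their **OGE-Aug** replaces each eigenspace by a smooth window of width $\delta$, sums the encodings of the windows, and applies a node-wise readout. They prove a stability bound and ask for the representational limit of stable methods based on eigenvectors.

This design appears to let the window supply stability and the point cloud network supply expressive power, independently of each other. We ask whether that is so:

> *With an arbitrarily powerful point cloud network, how far can a stable sum over spectral windows be from a linear spectral filter?*

Linear spectral filters, such as the diagonal of the heat kernel, need no point cloud network at all. Our contributions are as follows.

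- **Separate eigenspaces.** For $n\ge4$, a sum of continuous equivariant features of eigenspaces is continuous on weighted graphs exactly when it is a continuous linear spectral filter (Proposition 3.1). The reason is Gleason's theorem.

- **Smooth windows.** A sum over windows of width $\delta\le\Lambda/2$ that is $J$-Lipschitz on signed Laplacians is within mean absolute error $\mathcal O(J\delta\log(\Lambda/\delta))$ of a linear spectral filter, for $\|L\|_2\le\Lambda$ and $n\ge(\Lambda/\delta)^6$ (Proposition 4.3). This is the main result.

- **Sharpness.** A smoothed spectral entropy is an OGE-Aug channel that attains this bound for small $\delta/\Lambda$ (Proposition 6.1). We also give pairs of large graphs that a 1-Lipschitz encoder separates with unit margin, while an OGE-Aug channel needs $J=\Omega(1/(\delta\log(1/\delta)))$ to do so (Proposition 6.2).

## 2 Preliminaries

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $\|\cdot\|_1$ for the $\ell_1$ norm of a vector. The permutation and orthogonal matrices form the groups $S_n$ and $O(n)$. All constants in $\mathcal O(\cdot)$ are absolute.

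Let $H=\mathbf 1^\perp\subset\mathbb R^n$, with orthogonal projector $\Pi_H$. Let $\mathcal L_n$ be the space of symmetric $n\times n$ matrices with $L\mathbf 1=0$. These are the *signed Laplacians*, that is, the Laplacians of graphs with real edge weights. By a *weighted graph* we mean one with nonnegative weights.

We write $L=\sum_j\theta_j\Pi_j$ for the decomposition into distinct eigenvalues and eigenprojectors. The vector $\lambda(L)=(\lambda_1,\dots,\lambda_n)$ lists the sorted eigenvalues with multiplicity. For symmetric $A,B$,

$$\|\lambda(A)-\lambda(B)\|_2\le\|A-B\|_{\rm F},\qquad \|g(A)-g(B)\|_{\rm F}\le \operatorname{Lip}(g)\|A-B\|_{\rm F}.\tag{1}$$

The first is the Hoffman–Wielandt inequality. The second follows from $\|g(A)-g(B)\|_{\rm F}^2=\sum_{i,k}(g(a_i)-g(b_k))^2\langle u_i,v_k\rangle^2$, where $(a_i,u_i)$ and $(b_k,v_k)$ are the eigenpairs.

**Definition 2.1 (Stability and locality).** An *encoder* is a map $Y:\mathcal L_n\to\mathbb R^n$ with $Y(PLP^T)=PY(L)$ for all $P\in S_n$. It is **$J$-stable** if $\|Y(L)-Y(L')\|_2\le J\|L-L'\|_{\rm F}$ for all $L,L'\in\mathcal L_n$. It is **$\delta$-local** if there is a function $\Phi$ such that

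$$Y(L)=\sum_j\Phi(\theta_j,\Pi_j)\tag{2}$$

whenever the distinct eigenvalues of $L$ are more than $\delta$ apart.

Locality imposes no condition on $\Phi$, and none on matrices with a smaller eigengap.

**Definition 2.2 (Linear spectral filter).** For real functions $g,h$, let

$$\ell_{g,h}(L)=\operatorname{diag}g(L)+\tfrac1n\operatorname{tr}h(L)\,\mathbf 1 .$$

This has the form (2) with $\Phi$ linear in the projector. By (1), it is stable if $g$ and $h$ are Lipschitz.

## 3 Continuous graph representation with separate eigenspaces

If the set encoder of Vanilla OGE-Aug is a deep set, each channel before the readout has the form (2) for every $L$. The same holds for BasisNet [11] with sum pooling. We first identify the instances that are continuous.

We use Gleason's theorem [4] in the following form. Let $p$ be a bounded function on the unit sphere of a real Euclidean space of dimension at least 3. If $p$ has the same sum over every orthonormal basis, then $p(v)=v^TTv$ for a unique symmetric $T$.

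**Proposition 3.1.** *Let $n\ge4$. Let $\Phi(\theta,\Pi)\in\mathbb R^n$ be defined for $\theta\ge0$ and nonzero orthogonal projectors $\Pi$. Assume that it is permutation equivariant, and continuous for each fixed rank. Define $Y$ by (2) on the Laplacians of all weighted graphs. Then $Y$ is continuous if and only if $Y=\ell_{g,h}$ for some continuous $g,h$.*

*Proof.* The "if" direction is clear. Suppose that $Y$ is continuous. Fix $\theta>0$ and an orthogonal decomposition $\Pi_H=\Pi_1+\dots+\Pi_k$. As $t\downarrow0$, the off-diagonal entries of $\sum_j(\theta+jt)\Pi_j$ tend to $-\theta/n$. For small $t$ this matrix is therefore the Laplacian of a weighted graph, and it tends to $\theta\Pi_H$. Continuity gives

$$\sum_j\Phi(\theta,\Pi_j)=\Phi(\theta,\Pi_H).\tag{3}$$

Letting $\theta\downarrow0$ extends (3) to $\theta=0$.

Fix a node $u$. By (3) and Gleason's theorem, $\Phi(\theta,vv^T)_u=v^TTv$ for unit $v\in H$. Let $\Pi$ project onto a subspace of $H$. Applying (3) to $\Pi$ and a rank-one decomposition of $\Pi_H-\Pi$ gives $\Phi(\theta,\Pi)_u=\operatorname{tr}(T\Pi)$.

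By uniqueness, $T$ commutes with the permutations that fix $u$. Under these, $H$ is the sum of two inequivalent irreducible representations, $\operatorname{span}(\Pi_He_u)$ and $\{x\in H:x_u=0\}$. So $T$ is scalar on each, and

$$\Phi(\theta,\Pi)_u=g(\theta)\Pi_{uu}+\tfrac1n h(\theta)\operatorname{tr}\Pi .$$

Equivariance makes $g,h$ independent of $u$. They are continuous, as one sees by evaluating at two rank-one projectors with different values of $\Pi_{uu}$.

On connected graphs, $Y-\ell_{g,h}$ comes only from the eigenspace $\operatorname{span}(\mathbf 1)$. It is thus a fixed multiple of $\mathbf 1$, which we absorb by adding a constant to $h$. Connected weighted graphs are dense, so $Y=\ell_{g,h}$ everywhere. ∎

## 4 Incorporating the smoothing function

OGE-Aug avoids Proposition 3.1 by letting nearby eigenspaces interact. Its point cloud network $f$ receives the eigenvector matrix $V$ with column $k$ multiplied by $\rho(|\lambda_k-\lambda_i|)$. Since $f$ is $O(n)$-invariant, we may multiply this input on the right by $V^T$, which turns it into $\rho(|L-\lambda_iI|)$.

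**Definition 4.1 (OGE-Aug channel, following [16]).** An *OGE-Aug channel* is a map

$$Y(L)=\sum_{i=1}^n\phi\big(\lambda_i,\ f(\rho(|L-\lambda_iI|))\big)$$

that satisfies the assumptions of the stability theorem in [16]:

1. $\phi:\mathbb R^2\to\mathbb R$ is $J_\phi$-Lipschitz and is applied node by node.
2. $f:\mathbb R^{n\times n}\to\mathbb R^n$ is equivariant to row permutations, and $\|f(X)-f(X')\|_2\le J_f\min_{O\in O(n)}\|X-X'O\|_{\rm F}$.
3. $\rho:[0,\infty)\to[0,1]$ is $J_\rho$-Lipschitz, $\rho(0)=1$, and $\rho(x)=0$ for $x>\delta$.

The output of OGE-Aug is a node-wise Lipschitz readout $\psi$ applied to several channels.

**Proposition 4.2.** *Every OGE-Aug channel is a $\delta$-local encoder, and it is $nJ_\phi(1+2J_fJ_\rho)$-stable.*

*Proof.* Equivariance follows from assumption 2. If the $\theta_j$ are more than $\delta$ apart, then $\rho(|L-\theta_jI|)=\Pi_j$, which gives (2). By (1), the $i$-th terms of $Y(L)$ and $Y(L')$ differ by at most

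$$J_\phi\Big[\sqrt n\,|\lambda_i-\lambda_i'|+J_fJ_\rho\big(\|L-L'\|_{\rm F}+\sqrt n\,|\lambda_i-\lambda_i'|\big)\Big].$$

Sum over $i$, using $\sum_i|\lambda_i-\lambda_i'|\le\sqrt n\|L-L'\|_{\rm F}$. ∎

The bound in [16] has a Hölder term and tunes $\delta$ to the pair of graphs. Proposition 4.2 shows that every channel is Lipschitz at fixed $\delta$, so we lose nothing by studying Lipschitz stability. In the next result, $J$ may be the best stability constant of the channel.

**Proposition 4.3 (Representational limit).** *There is an absolute constant $C$ with the following property. Let $0<\delta\le\Lambda/2$ and $n\ge(\Lambda/\delta)^6$. For every $J$-stable, $\delta$-local encoder $Y$, there are $CJ$-Lipschitz functions $g,h$ such that*

$$\frac1n\|Y(L)-\ell_{g,h}(L)\|_1\le CJ\delta\log\frac\Lambda\delta\qquad\text{for all }L\in\mathcal L_n\text{ with }\|L\|_2\le\Lambda .$$

The proof is in Appendix A. The conclusion needs no eigengap, and it covers all simple graphs of maximum degree at most $\Lambda/2$.

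There are about $\Lambda/\delta$ disjoint windows, so an error of $J\delta$ in each would add up to the trivial bound $J\Lambda$. The proof therefore treats all windows at once. It extends the encoder to an almost affine function of the tuple of spectral projectors, and then averages over $(\Lambda/\delta)^{\mathcal O(1)}$ node permutations. Each halving of this average costs $\mathcal O(J\delta)$.

Two consequences follow under the same assumptions.

- With $d$ channels, each $J$-stable, and a $J_\psi$-Lipschitz readout, the output of OGE-Aug is within mean absolute error $CdJ_\psi J\delta\log(\Lambda/\delta)$ of the same readout applied to linear filters.
- By Jackson's approximation theorem, $g$ and $h$ can be replaced by polynomials of degree $\lceil\Lambda/\delta\rceil$ at an extra cost of $\mathcal O(J\delta)$. A channel is thus close to a feature of the $\lceil\Lambda/\delta\rceil$-hop neighborhood plus the graph average of another such feature.

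The scope of the result is as follows.

- Stability is required of the sum before the readout, and on signed Laplacians. The assumptions of [16] provide both, but a readout could cancel some instability of the sum.
- Algorithm 1 of [16], used in their experiments, also processes raw eigenvectors and passes messages. It does not follow Definition 4.1, and we make no claim about it.
- For $64\le n<(\Lambda/\delta)^6$, we obtain only the bound with $\delta$ replaced by $\Lambda n^{-1/6}$.

## 5 Related works

**Stability of eigenvector encodings.** Wang et al. [14] and Huang et al. [7] formalized stability and built stable architectures. The closest precursor of Proposition 3.1 is the explanation in [7, Appendix C] of why BasisNet is unstable, which also motivates [16]. It does not characterize the continuous instances. Lim et al. [11] show that BasisNet can approximate heat kernel and random walk encodings. Proposition 3.1 is a converse for continuous sums. The SPE architecture of [7] combines filters across the spectrum before applying a nonlinearity, so it need not be $\delta$-local.

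**Expressive power of spectral networks.** Zhang et al. [15] bound networks based on eigenprojectors by the 3-WL test. Hordan et al. [5] show incompleteness on graphs with simple spectrum, including for Vanilla OGE-Aug. Hordan, Dym and Seppelt [6] prove incompleteness of every WL level on multigraphs with simple spectrum. These results concern exact indistinguishability. Ours bounds the margin that a given stability constant allows, for every choice of point cloud network.

**Almost additive functions.** Kalton and Roberts [9] show that almost additive set functions are close to measures, and Kania [10] applies this to Boolean blocks of orthomodular lattices. Cuesta and Wolf [3] show that approximate Wigner symmetries admit no dimension-free linear approximation. The use of entropy as an almost additive function far from all linear ones is due to Ribe [13] and Kalton and Peck [8]. Proposition 6.1 adapts that idea. The appendix also uses standard devices: isometric dilation of a contraction, dyadic iteration of Jensen's equation, Maurey's sampling argument, and Gaussian comparison as in Chevet's inequality.

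## 6 Examples

**Spectral entropy.** The logarithm in Proposition 4.3 is necessary, even for the cosine window of [16] and for unweighted graphs.

**Proposition 6.1.** *There are absolute constants $c,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$, $n\ge1/\delta$ and $J>0$, there is a $J$-stable OGE-Aug channel $Y$ with window width $\delta$ such that, for all functions $g,h$, some simple $n$-node graph of maximum degree 2 satisfies*

$$\tfrac1n\|Y(L)-\ell_{g,h}(L)\|_1\ge cJ\delta\log(1/\delta).$$

These graphs have $\|L\|_2\le4$. Rescaling the edge weights gives the matching bound for every $\Lambda$ with $\delta/\Lambda$ small.

*Proof.* Let $\rho(x)=\frac12(1+\cos(\pi x/\delta))$ on $[0,\delta]$ and $\rho(x)=0$ beyond. Take $f(X)=\|X\|_{\rm F}\mathbf 1/\sqrt n$ and $\phi(\lambda,t)=-\frac{J\delta}{80n}\log\max\{t^2,1/n\}$. With $w(x)=\rho(|x|)^2$, this gives

$$Y(L)=\frac{J\delta}{80}\operatorname{Ent}(\lambda)\,\mathbf 1,\qquad \operatorname{Ent}(\lambda)=-\frac1n\sum_i\log\frac{s_i}n,\qquad s_i=\sum_kw(\lambda_i-\lambda_k).$$

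*Stability.* The function $w$ is $C^1$ and satisfies $|w'|\le(\pi/\delta)\sqrt w$. It is at least $1/4$ on $[-\delta/2,\delta/2]$. We have

$$n\,\partial_i\operatorname{Ent}=-\sum_kw'(\lambda_i-\lambda_k)\Big(\frac1{s_i}+\frac1{s_k}\Big).$$

Cut the line into half-open cells of length $\delta/2$. Then $s_i$ is at least a quarter of the number of eigenvalues in the cell of $\lambda_i$. Only that cell and the two cells on each side contribute to the sum above. Let $t_i$ count the eigenvalues in these five cells. Summing cell by cell gives $\sum_it_i/s_i\le20n$. Moreover,

$$\sum_k\frac{|w'(\lambda_i-\lambda_k)|}{s_i}\le\frac\pi\delta\sqrt{\frac{t_i}{s_i}},\qquad\sum_k\frac{|w'(\lambda_i-\lambda_k)|}{s_k}\le\frac{20\pi}\delta,$$

the first by Cauchy–Schwarz. Hence $\|\nabla\operatorname{Ent}\|_2\le\pi(\sqrt{20}+20)/(\delta\sqrt n)\le80/(\delta\sqrt n)$. By (1), $Y$ is $J$-stable.

*The graphs.* Let $K=\lfloor\delta^{-1/4}\rfloor$, and let $p$ range over the $\nu$ odd primes up to $K$. For small $\delta$, Chebyshev's estimate gives $\nu\ge\sqrt K$. Put $c_p=\lfloor n/(\nu p)\rfloor$. Let $G_p$ consist of $\nu c_p$ cycles of length $p$, and let $G_*$ consist of $c_p$ cycles of length $p$ for every $p$. Pad each graph to $n$ nodes with isolated nodes.

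The empirical eigenvalue distributions satisfy $\sigma_*=\frac1\nu\sum_p\sigma_p$. The node average of $\ell_{g,h}$ is $\int(g+h)\,d\sigma$, so its value on $G_*$ is the mean of its values on the $G_p$.

Every eigenvalue has the form $4\sin^2\pi x$ with $x=a/p\in[0,\frac12]$. Distinct fractions $x,x'$ differ by at least $K^{-2}$, and

$$4|\sin^2\pi x-\sin^2\pi x'|=4\sin(\pi|x-x'|)\sin(\pi(x+x'))\ge4\sin^2(\pi|x-x'|)\ge16K^{-4}>\delta .$$

On these graphs, $\operatorname{Ent}$ is therefore the Shannon entropy of $\sigma$. So $\operatorname{Ent}(G_*)-\frac1\nu\sum_p\operatorname{Ent}(G_p)$ is the mutual information between a uniform $p$ and a sample from $\sigma_p$.

A nonzero eigenvalue determines $p$, and $\sigma_p(\{0\})\le\frac13+K^2/n\le\frac12$. The mutual information is thus at least $\frac12\log\nu$. On one of the graphs, the node averages of $Y$ and $\ell_{g,h}$ must then differ by at least $\frac{J\delta}{320}\log\nu\ge cJ\delta\log(1/\delta)$. ∎

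**Strongly regular graphs.** Stability alone does not cause the collapse to linear filters. For $16\mid n$, let $L_{\rm R}$ and $L_{\rm S}$ be the Laplacians of $n/16$ disjoint copies of the $4\times4$ rook's graph and of the Shrikhande graph, respectively. Call $\frac1n\|Y(L_{\rm R})-Y(L_{\rm S})\|_1$ the *margin* of $Y$.

**Proposition 6.2.** *Some 1-stable encoder has margin at least 1. If $\delta\le4$ and $n\ge(8/\delta)^6$, every $J$-stable, $\delta$-local encoder has margin at most $2CJ\delta\log(8/\delta)$.*

*Proof.* The encoder $Y(L)=n^{-1/2}\min_{P\in S_n}\|L-PL_{\rm S}P^T\|_{\rm F}\,\mathbf 1$ is 1-stable and vanishes at $L_{\rm S}$. The first graph has $n/2$ edge-disjoint 4-cliques, and the second has no 4-clique. Every relabeling therefore misses at least $n/2$ edges, so the minimum at $L_{\rm R}$ is at least $\sqrt n$.

Both components are strongly regular with parameters $(16,6,2,2)$ and Laplacian eigenvalues $0,4,8$. Every linear spectral filter thus takes the same constant value on the two graphs. Apply Proposition 4.3 with $\Lambda=8$. ∎

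## 7 Conclusion

For small $\delta/\Lambda$ and $n\ge(\Lambda/\delta)^6$, the largest distance from a $J$-stable OGE-Aug channel to the linear spectral filters is $\Theta(J\delta\log(\Lambda/\delta))$. A stronger point cloud network cannot improve this order. Larger margins require a larger stability constant, wider windows, or interactions between distant parts of the spectrum. The sharp rate for smaller $n$ remains open.

## A Proof of Proposition 4.3

We begin with four lemmas. The first two are quoted.

**Lemma A.1 (Powers–Størmer [12]).** *If $A,B\succeq0$, then $\|A^{1/2}-B^{1/2}\|_{\rm F}^2\le\|A-B\|_*$.*

**Lemma A.2 (Sudakov–Fernique and Gaussian concentration [1, 2]).**

*(i) If two continuous centered Gaussian processes on a compact set satisfy $\mathbb E(\alpha_x-\alpha_y)^2\le\mathbb E(\beta_x-\beta_y)^2$ for all $x,y$, then $\mathbb E\sup\alpha\le\mathbb E\sup\beta$.*

*(ii) A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2\kappa^2)}$.*

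A real function $\Theta$ on a convex set has *midpoint defect* $\eta$ if $|\Theta(\frac{x+y}2)-\frac12(\Theta(x)+\Theta(y))|\le\eta$ for all $x,y$. Induction on $k$ gives the following.

**Lemma A.3.** *If $\Theta$ has midpoint defect $\eta$ and $M=2^k$, then $\big|\Theta(\frac1M\sum_{i=1}^Mx_i)-\frac1M\sum_{i=1}^M\Theta(x_i)\big|\le k\eta$.*

For integers $m\ge N\ge1$, let $\mathcal K$ be the convex set of tuples $\Sigma=(\Sigma_1,\dots,\Sigma_N)$ of positive semidefinite matrices in $\mathcal L_n$ with $\sum_b\Sigma_b\preceq I$ and $\operatorname{tr}\Sigma_b=m$. With independent standard Gaussian $n\times m$ matrices $\Xi_b$, put

$$X_\Sigma=m^{-1/2}\,[\Sigma_1^{1/2}\Xi_1,\dots,\Sigma_N^{1/2}\Xi_N].$$

**Lemma A.4.** *For $\Sigma\in\mathcal K$, $\Pr(\|X_\Sigma\|_2>10)\le e^{-m}$.*

*Proof.* The norm is the supremum of $m^{-1/2}\sum_b\langle a_b,\Xi_bv_b\rangle$ over unit vectors $x$ and $v=(v_1,\dots,v_N)$, where $a_b=\Sigma_b^{1/2}x$. Round each $\|a_b\|_2$ and $\|v_b\|_2$ up to a multiple of $N^{-1/2}$. This gives vectors $s,t\in\mathbb R^N$ of norm at most 2. Each takes at most $\binom{3N}N\le8^N$ values.

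Fix $s,t$ and restrict to the pairs $(x,v)$ with $\|a_b\|_2\le s_b$ and $\|v_b\|_2\le t_b$ for all $b$. On this set,

$$\|a_bv_b^T-a_b'v_b'^T\|_{\rm F}^2\le2t_b^2\|a_b-a_b'\|_2^2+2s_b^2\|v_b-v_b'\|_2^2 .$$

We can therefore compare with $\sqrt{2/m}\sum_b(t_b\langle\xi_b,a_b\rangle+s_b\langle\xi_b',v_b\rangle)$, where $\xi_b,\xi_b'$ are independent standard Gaussian vectors. By Lemma A.2(i), the restricted supremum has mean at most

$$\sqrt{2/m}\Big[\big(\textstyle\sum_bt_b^2\operatorname{tr}\Sigma_b\big)^{1/2}+\big(\sum_bs_b^2m\big)^{1/2}\Big]\le4\sqrt2<6 .$$

It is also an $m^{-1/2}$-Lipschitz function of $(\Xi_b)_b$. Lemma A.2(ii) and a union bound give probability at most $64^Ne^{-8m}\le e^{-m}$. ∎

*Proof of Proposition 4.3.* Replacing $Y$ by $L\mapsto Y(\Lambda L)/(J\Lambda)$, we may assume $J=\Lambda=1$. By equivariance, $Y(0)=y_0\mathbf 1$. The choice $g=0$, $h=y_0$ has error at most 1, so we may assume that $\delta$ is below an absolute constant.

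Put $\varepsilon=\delta\log(1/\delta)$, and write $|A|=\|A\|_{\rm F}/\sqrt n$ for any matrix $A$. Let $N$ be the least power of two with $N\ge\delta^{-2}$, and $M$ the least power of two with $M\ge N\delta^{-8}$. Set $m=\lfloor(n-1)/(8N)\rfloor$ and $r=Nm$. Since $n\ge\delta^{-6}$ and $\delta$ is small,

$$m\ge N,\qquad \frac n9\le r\le\frac{n-1}8,\qquad \frac Nn\le2\delta^4,\qquad Me^{-m}\le\delta .$$

Fix a set $S$ of $\lfloor n/2\rfloor$ nodes, and let $\Gamma\subset S_n$ be its setwise stabilizer. Define

$$F(L)=\frac1n\sum_{u\in S}(Y(L)_u-y_0).$$

Then $F(0)=0$, $F$ is invariant under conjugation by $\Gamma$, and $|F(L)-F(L')|\le|L-L'|\le\|L-L'\|_2$.

Let $H_1$ and $H_2$ consist of the vectors in $H$ supported on $S$ and on its complement, respectively. Both have dimension at least $2r$. We have $H=H_0\oplus H_1\oplus H_2$ with $\dim H_0=1$, and the summands are pairwise inequivalent irreducible representations of $\Gamma$.

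**Step 1: approximate additivity.** We claim that

$$|F(A+B)-F(A)-F(B)|\le12\delta\qquad\text{for }A,B\in\mathcal L_n\text{ with }AB=0.\tag{4}$$

Obtain $A'$ by moving each nonzero eigenvalue of $A$ to a nearest point of $2\delta+6\delta\mathbb Z$. Obtain $B'$ from $B$ in the same way, using $-2\delta+6\delta\mathbb Z$. Let $A_0=2\delta\Pi_A$ and $B_0=-2\delta\Pi_B$, where $\Pi_A,\Pi_B$ project onto the ranges. Then

$$Y(A'+B')+Y(A_0+B_0)=Y(A'+B_0)+Y(A_0+B').$$

Indeed, (2) applies to all four matrices, and both sides contain the same pairs of eigenvalues and eigenprojectors. The four matrices lie within $3\delta$ of $A+B$, $0$, $A$ and $B$, respectively, in spectral norm. This proves (4).

**Step 2: the filter.** For $i=1,2$ and $a\in\mathbb R^r$, let $\varphi_i(a)=\mathbb EF(E\operatorname{diag}(a)E^T)$, where $E$ has $r$ uniformly random orthonormal columns in $H_i$. The function $\varphi_i$ is symmetric and $n^{-1/2}$-Lipschitz. Put

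$$h_i(t)=\frac nr\,\varphi_i(t,\dots,t).$$

Then $h_i(0)=0$ and $\operatorname{Lip}(h_i)\le\sqrt{n/r}\le3$. We claim that

$$\varphi_i(a)=\frac1n\sum_jh_i(a_j)+\mathcal O(\varepsilon)\qquad\text{for }a\in[-1,1]^r.\tag{5}$$

To *round* $a$, sort it, cut it into $N$ consecutive groups of size $m$, and replace each entry by the first entry of its group. This moves $a$ by at most $2\sqrt m\le2\delta\sqrt n$ in Euclidean norm. We may therefore assume that $a$ consists of $m$ copies of each of $d_1,\dots,d_N$.

Applying (4) to $2r$ random orthonormal columns shows that, up to $\mathcal O(\delta)$, the sum $\varphi_i(a)+\varphi_i(a')$ depends only on the multiset union of $a$ and $a'$. For a dyadic interval $\mathcal I\subset\{1,\dots,N\}$, let $a^{\mathcal I}$ consist of $r/|\mathcal I|$ copies of each $d_b$ with $b\in\mathcal I$. If $\mathcal I'$ and $\mathcal I''$ are the halves of $\mathcal I$, then

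$$2\varphi_i(a^{\mathcal I})=\varphi_i(a^{\mathcal I'})+\varphi_i(a^{\mathcal I''})+\mathcal O(\delta).$$

Iterating over the $\log_2N$ levels proves (5).

Define

$$T(L)=\frac1n\sum_{u\in S}h_1(L)_{uu}+\frac1n\sum_{u\notin S}h_2(L)_{uu}.$$

By (1), $|T(L)-T(L')|\le6|L-L'|$. Also $T(A+B)=T(A)+T(B)$ when $AB=0$. We will show that $F(L)=T(L)+\mathcal O(\varepsilon)$ for $\|L\|_2\le1$.

**Step 3: an almost quadratic extension.** In Steps 3–5, fix $D=\operatorname{diag}(d_1I_m,\dots,d_NI_m)$ with $|d_b|\le1$. Let $\mathcal X$ be the set of $n\times r$ matrices with columns in $H$ and spectral norm at most 1. A *frame* is a matrix $U\in\mathcal X$ with $U^TU=I$.

For a frame $U$, put $F_D(U)=F(UDU^T)$. Then $|F_D|\le1$ and $|F_D(U)-F_D(U')|\le2|U-U'|$. If the frames $U_1,U_2$ have orthogonal ranges, (4) gives

$$F_D(U_1)+F_D(U_2)=F\big([U_1,U_2](D\oplus D)[U_1,U_2]^T\big)+\mathcal O(\delta).\tag{6}$$

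Call $W\in\mathcal X$ a *completion* of $X\in\mathcal X$ if $W^TX=0$ and $W^TW=I-X^TX$. In that case $X\pm W$ are frames, and we set $k(X,W)=\frac12[F_D(X+W)+F_D(X-W)]$. We claim that if each of $W,W'$ completes each of $X,X'$, then

$$k(X,W)-k(X',W)=k(X,W')-k(X',W')+\mathcal O(\delta).\tag{7}$$

First suppose that the four ranges are mutually orthogonal. Let $s,s'$ be independent uniform signs. Apply (6) to $U_1=X+sW$ and $U_2=X'+s'W'$, and then to $(U_1\pm U_2)/\sqrt2$. The argument of $F$ is the same in both cases, so

$$k(X,W)+k(X',W')=\sum_\pm\mathbb E\,F_D\Big(\frac{X\pm X'+sW+s'W'}{\sqrt2}\Big)+\mathcal O(\delta).$$

The main term is symmetric in $W,W'$, which gives (7).

In general, choose $X'',W''\in\mathcal X$ with the Gram matrices of $X,W$, and with ranges orthogonal to each other and to all four given ranges. This is possible since $6r\le n-1$. Now add the four orthogonal cases of (7) that combine $(X,X'')$ or $(X'',X')$ with $(W,W'')$ or $(W'',W')$.

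For an orthogonal transformation $R$ of $H$, define

$$q(X,R)=\mathbb E\,[k(X,W)-k(RX,W)],\qquad W=E(I-X^TX)^{1/2},$$

where $E$ is a uniformly random frame orthogonal to the ranges of $X$ and $RX$. By (7),

$$q(X,R)=k(X,W)-k(RX,W)+\mathcal O(\delta)\tag{8}$$

for *every* common completion $W$ of $X$ and $RX$.

Let $Q(X)=\mathbb E_R\,q(X,R)$ with $R$ Haar distributed, and set $Q=0$ outside $\mathcal X$. This Borel function has the following properties.

- **(Q1)** $|Q|\le2$, $Q(0)=0$, and $Q(PX)=Q(X)$ for $P\in\Gamma$. On frames, $Q-F_D$ is constant.
- **(Q2)** Let $Z=[X_1,X_2]$ with $X_1,X_2\in\mathcal X$ and $\|Z\|_2\le1$. If $O\in O(2r)$ commutes with $D\oplus D$ and $ZO=[X_1',X_2']$, then $Q(X_1)+Q(X_2)=Q(X_1')+Q(X_2')+\mathcal O(\delta)$.
- **(Q3)** $Q(X)-Q(X')=\mathcal O(|X-X'|^{1/2}+\delta)$ for $X,X'\in\mathcal X$.

Property (Q1) follows from the definition and the invariance of Haar measure, since the completion of a frame is $0$.

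For (Q2), fix $R$. Choose $\widetilde W=[W_1,W_2]$ with columns in $H$, range orthogonal to those of $Z$ and $RZ$, and $\widetilde W^T\widetilde W=I-Z^TZ$. Again $6r\le n-1$ leaves enough room. Each $W_i$ completes both $X_i$ and $RX_i$, and the matrices $Z\pm\widetilde W$ and $RZ\pm\widetilde W$ have orthonormal columns. Write $\widetilde F(B)=F(B(D\oplus D)B^T)$. By (6) and (8),

$$q(X_1,R)+q(X_2,R)=\frac12\sum_\pm\big[\widetilde F(Z\pm\widetilde W)-\widetilde F(RZ\pm\widetilde W)\big]+\mathcal O(\delta).$$

The pair $(ZO,\widetilde WO)$ satisfies the same conditions and gives the same main term. Averaging over $R$ proves (Q2).

For (Q3), fix $R$ and a frame $E$ orthogonal to $X,X',RX,RX'$. Let $W=E(I-X^TX)^{1/2}$ and $W'=E(I-X'^TX')^{1/2}$. By Lemma A.1,

$$|W-W'|^2\le\tfrac1n\|X^TX-X'^TX'\|_*\le2|X-X'|.$$

Now use (8), the Lipschitz bound on $F_D$, and $|X-X'|\le2$.

**Step 4: an almost affine function of the projectors.** Let $c=2^{-5}$. On $\mathcal K$, define

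$$\Psi(\Sigma)=\mathbb E\,Q(cX_\Sigma),\qquad \operatorname{dist}(\Sigma,\Sigma')=\frac1n\sum_b\|\Sigma_b-\Sigma_b'\|_* .$$

By Lemma A.4, $\|cX_\Sigma\|_2\le\frac12$ outside an event of probability at most $e^{-m}\le\delta/M$. Since $Q$ is bounded, up to $M$ such events contribute $\mathcal O(\delta)$ to the expectations below. By (Q1), $\Psi$ is invariant under simultaneous conjugation by $\Gamma$.

If $X_\Sigma$ and $X_{\Sigma'}$ are independent, each of $(X_\Sigma\pm X_{\Sigma'})/\sqrt2$ has the law of $X_{(\Sigma+\Sigma')/2}$. By (Q2), **$\Psi$ has midpoint defect $\mathcal O(\delta)$**.

If instead we build both matrices from the same $\Xi_b$, Lemma A.1 gives $\mathbb E|X_\Sigma-X_{\Sigma'}|^2\le\operatorname{dist}(\Sigma,\Sigma')$. By (Q3),

$$\Psi(\Sigma)-\Psi(\Sigma')=\mathcal O\big(\operatorname{dist}(\Sigma,\Sigma')^{1/4}+\delta\big).\tag{9}$$

Split a frame $U$ into $N$ blocks $U_b$ of $m$ columns, and let $\Sigma^U=(U_bU_b^T)_b\in\mathcal K$. We claim that

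$$\Psi(\Sigma^U)=c^2Q(U)+\mathcal O(\varepsilon).\tag{10}$$

For tuples $A=(A_b)_b$ of $m\times m$ matrices with $0\preceq A_b\preceq I/2$, put

$$\Theta(A)=Q\big([U_1A_1^{1/2},\dots,U_NA_N^{1/2}]\big).$$

Let $\bar A=(A+A')/2$. The matrices $[A_b^{1/2},A_b'^{1/2}]$ and $[\bar A_b^{1/2},\bar A_b^{1/2}]$ have the same row Gram matrix $A_b+A_b'\preceq I$, so they differ by a right factor in $O(2m)$. Together these factors form a matrix that commutes with $D\oplus D$. The $U_b$ have orthogonal ranges, so the norm condition of (Q2) also holds. Hence $\Theta$ has midpoint defect $\mathcal O(\delta)$.

The $b$-th block of $cX_{\Sigma^U}$ is $U_bB_b$, where $B_b=cm^{-1/2}U_b^T\Xi_b$. Let $A_b=B_bB_b^T$. Then

$$\mathbb EA_b=c^2I,\qquad\mathbb E\|A_b-c^2I\|_{\rm F}^2=c^4(m+1)\le m.$$

When $\|cX_{\Sigma^U}\|_2\le\frac12$, the polar decompositions of the $B_b$ and (Q2) with $X_2=0$ give $Q(cX_{\Sigma^U})=\Theta(A)+\mathcal O(\delta)$.

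Take $M$ independent copies $X^{(1)},\dots,X^{(M)}$ of $X_{\Sigma^U}$, and let $\hat A$ be the mean of their tuples $A$. With probability at least $1-\delta$, all copies satisfy the norm bound. On this event, Lemma A.3, followed by (Q3) and Lemma A.1, gives

$$\frac1M\sum_iQ(cX^{(i)})=\Theta(\hat A)+\mathcal O(\varepsilon)=Q(cU)+\mathcal O(\varepsilon+\zeta^{1/4}),\qquad\zeta=\frac1n\sum_b\|\hat A_b-c^2I\|_* .$$

Since $\mathbb E\zeta\le\frac Nn\sqrt m\sqrt{m/M}\le\delta^4$, taking expectations gives $\Psi(\Sigma^U)=Q(cU)+\mathcal O(\varepsilon)$.

Finally, rotating $[X,0]$ to $[X,X]/\sqrt2$ in (Q2) gives $Q(X)=2Q(X/\sqrt2)+\mathcal O(\delta)$. Ten applications give $Q(cU)=c^2Q(U)+\mathcal O(\delta)$, which proves (10).

**Step 5: averaging over permutations.** For $\Sigma\in\mathcal K$, let $\overline\Sigma$ be the mean of all its conjugates under $\Gamma$. Let $\hat\Sigma$ be the mean of $M$ independent uniformly random conjugates. Lemma A.3 gives $\Psi(\hat\Sigma)=\Psi(\Sigma)+\mathcal O(\varepsilon)$. Since $\|\Sigma_b\|_{\rm F}^2\le m$,

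$$\mathbb E\operatorname{dist}(\hat\Sigma,\overline\Sigma)\le\frac Nn\sqrt n\sqrt{\frac mM}\le\sqrt{\frac NM}\le\delta^4 .$$

By (9), $\Psi(\Sigma)=\Psi(\overline\Sigma)+\mathcal O(\varepsilon)$. Combining this with (9), (10) and (Q1), any two frames satisfy

$$F_D(U)-F_D(U')=\mathcal O\Big(\varepsilon+\operatorname{dist}\big(\overline{\Sigma^U},\overline{\Sigma^{U'}}\big)^{1/4}\Big).\tag{11}$$

Each $\overline\Sigma_b$ is symmetric and commutes with $\Gamma$, so it is scalar on each $H_i$. Therefore

$$\|\overline\Sigma_b-\overline{\Sigma'}_b\|_*=\sum_{i=0}^2\big|\operatorname{tr}\big(\Pi_{H_i}(\Sigma_b-\Sigma_b')\big)\big|.$$

Given $U$, let $m_b=\lfloor\operatorname{tr}(\Pi_{H_1}U_bU_b^T)\rfloor$. Let $U'$ be any frame whose $b$-th block has its first $m_b$ columns in $H_1$ and the rest in $H_2$. For $\Sigma^U$ and $\Sigma^{U'}$, the terms $i=0,1,2$ above are at most $1$, $1$ and $2$. The distance in (11) is thus at most $4N/n\le8\delta^4$, and $F_D(U)=F_D(U')+\mathcal O(\varepsilon)$.

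Average over uniformly random such $U'$. By (4), and by (5) applied to vectors padded with zeros,

$$F_D(U)=\frac1n\sum_b\big[m_bh_1(d_b)+(m-m_b)h_2(d_b)\big]+\mathcal O(\varepsilon).$$

The coordinate projector onto $S$ exceeds $\Pi_{H_1}$ by a rank-one projector, so $\big|\sum_{u\in S}(U_bU_b^T)_{uu}-m_b\big|\le2$. The main term above therefore equals $T(UDU^T)+\mathcal O(N/n)$, and

$$F(UDU^T)=T(UDU^T)+\mathcal O(\varepsilon).\tag{12}$$

**Step 6: all matrices and all nodes.** Let $L\in\mathcal L_n$ with $\|L\|_2\le1$. Split an eigenbasis of $L$ on $H$ into eight groups of size $r$ and a remainder of size less than $8N$. Set the eigenvalues of the remainder to zero, and round those of each group as in Step 2. This changes $L$ by $\mathcal O(\delta)$ in the norm $|\cdot|$.

The result is a sum of eight matrices of the form $UDU^T$ with orthogonal ranges. The function $T$ does not depend on $D$, so (4) and (12) give $F(L)=T(L)+\mathcal O(\varepsilon)$.

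Put

$$g=h_1-h_2,\qquad h=\frac n{|S|}h_2+y_0,\qquad z=Y(L)-\ell_{g,h}(L).$$

Both $g$ and $h$ are $\mathcal O(1)$-Lipschitz, and $\frac1n\sum_{u\in S}z_u=F(L)-T(L)=\mathcal O(\varepsilon)$. Since $Y$ and $\ell_{g,h}$ are equivariant, the same bound holds for every set of $\lfloor n/2\rfloor$ nodes.

Let $z^+$ and $z^-$ be the sums of the $\lfloor n/2\rfloor$ largest and smallest entries of $z$. Both are $\mathcal O(n\varepsilon)$. A median $\mu$ of $z$ satisfies $z^-\le\lfloor n/2\rfloor\mu\le z^+$ and $\|z-\mu\mathbf 1\|_1=z^+-z^-$. Hence $\frac1n\|z\|_1=\mathcal O(\varepsilon)$. Undoing the rescaling completes the proof. ∎
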